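\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Parameter-independent sampling for scalar finite element models and resistor networks: one logarithm per conjugate gradient step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}

We ask how many of the $k$ element parameters of a scalar diffusion model must be read in order to predict an output, when the elements are sampled offline and reused for all queries. The queries lie within a factor $\kappa$ of a known reference coefficient, whose geometry and contrast are unrestricted. For fixed $\kappa$ and relative accuracy $\epsilon$ we show that polylogarithmically many parameters suffice, for linear elements on any shape-regular mesh and for any resistor network. We also determine the worst-case power of the logarithm to leading order. For the energy of the solution, on networks and on non-obtuse tetrahedral meshes, the optimal sample size lies between constant multiples of $(\log k)^{\nu}$ and $(\log k)^{\nu+O(\log(\nu+1))}$. Here $\nu$ is explicit, and as $\epsilon\to0$ it is asymptotic to the classical conjugate gradient iteration count for condition number $\kappa$. The upper bound rests on a new localisation theorem for the derivatives of electrical flows with respect to the conductances. The scheme with the optimal leading exponent is obtained by a minimax argument, while an explicit scheme with a larger exponent has a polynomial-time offline stage. On networks, at fixed $\epsilon\le1/2$, the worst-case sample size passes from $k^{o(1)}$ to a constant fraction of $k$ at $\kappa=(\log k)^{2+o(1)}$.

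\section{Introduction}

We study the finite element method (FEM) for the diffusion equation when one mesh and one load are used with many different coefficient fields. Computations that involve only the mesh and a reference medium can then be done offline. What limits a real-time prediction is the amount of each new field that has to be acquired and processed.

Wu, Kamilis and Polydorides \cite{WKP} proposed to assemble the model from a small random set of rows, in the spirit of the effective resistance and effective stiffness sampling of \cite{DM,AT}. They project the system onto a fixed subspace and sketch the projected matrix. Their sampling distribution is computed from the whole parameter vector. Their error also contains a subspace approximation term that no amount of sampling removes. The method was developed in \cite{LWKP}, and its recent version \cite{PWNVW} deliberately uses a distribution that does not depend on the parameters. These works approximate the projected model. They leave open whether a small parameter-independent sample can determine the outputs of the \emph{full} model, and how small it can be.

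The sublinear methods known to us need further structure. Local Laplacian solvers and resistance estimators assume good conditioning or rapid mixing \cite{AKP,PLYG}, which fine meshes lack. If neither this nor the topology is given, linearly many queries can be necessary \cite{CCP}. Monte Carlo estimates of homogenised coefficients assume a stationary random medium \cite{Mourrat}. Support preconditioners \cite{BHV} handle arbitrary contrast in nearly linear time, but read every parameter.

We answer the question for fields within a factor $\kappa$ of an arbitrary known reference. No smoothness or statistical model is assumed. Theorem \ref{thm:explicit} gives an explicit sampler whose size is polylogarithmic in the number $k$ of elements, for fixed $\kappa$, accuracy and element shape. It recovers the orthogonal projection of the solution onto a given subspace, so the subspace approximation term disappears. Our main result, Theorem \ref{thm:main}, identifies the optimal exponent of $\log k$ to leading order, including its constant, in the worst case over reference media. Each step that a preconditioned conjugate gradient method would take costs one factor $\log k$ in the sample size. The lower bound is attained on uniform three-dimensional meshes.

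The closest analytical result is the theorem of Schild, Rao and Srivastava \cite{SRS} that the entrywise absolute value of the transfer-current matrix of any network on $n$ vertices has norm $O(\log^2n)$. It was sharpened to $2\log n$ by an entropy argument in \cite{GNS}. Combined with the classical expansion about a reference medium \cite{GP} and von Neumann--Ulam sampling \cite{FL}, this gives the explicit scheme. The optimal exponent needs more. We prove that each derivative of the transfer-current matrix costs only $\sqrt{\log k}$, with one envelope serving a whole distribution of perturbations (Theorem \ref{thm:loc}).

The proof uses Stein's semigroup inequalities \cite{Stein} and adapts the convexity method for complex coefficients of \cite{CM,CD}. It also uses an obstacle decomposition that we know from work on dimension-free Riesz transform bounds \cite{OSS}. References \cite{GNS,OSS} are quoted from memory, and we prove everything that we take from them. The sampler uses a midpoint recursion in the manner of Savitch \cite{Savitch}, and Yao's minimax principle \cite{Yao}.

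Section \ref{sec:prelim} sets up the problem and states the results. Section \ref{sec:sim} describes the explicit algorithm. Section \ref{sec:loc} proves the localisation theorem, Section \ref{sec:err} derives the optimal upper bound, and Section \ref{sec:low} contains the lower bounds. Three proofs are given in the appendix.

\section{Finite element method preliminaries}\label{sec:prelim}

We discretise $-\nabla\cdot p\nabla u=f$ by linear elements on a connected simplicial mesh $\{\Omega_1,\dots,\Omega_k\}$ in dimension $d=2$ or $3$. The solution is held at zero on a non-empty set of nodes, and Neumann conditions apply on the rest of the boundary. For an elementwise constant coefficient the system is
\[
A(p)u=b,\qquad A(p)=\sum_{\ell=1}^k p_\ell|\Omega_\ell|D_\ell^TD_\ell ,
\]
where $D_\ell$ contains the gradients of the shape functions on $\Omega_\ell$. Fix any positive reference vector $\bar p$ and a number $\kappa>1$. We call $p$ \emph{admissible} if $\bar p_\ell\le p_\ell\le\kappa\bar p_\ell$ for all $\ell$. The energy of the solution is $J(p)=b^TA(p)^{-1}b$.

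We also treat connected resistor networks with one grounded vertex. There the elements are the $k$ edges, $p$ lists their conductances, and $J$ includes effective resistances as a special case.

\begin{definition}\label{def:scheme}
A parameter-independent scheme of size $c$ draws a set of at most $c$ elements and a function of their parameters. The distribution may depend on the mesh, $\bar p$, $b$, $\kappa$ and $\epsilon$, but not on $p$. The scheme is $\epsilon$-accurate if, for each admissible $p$, the value $\hat J$ of the function satisfies $|\hat J-J(p)|\le\epsilon J(p)$ with probability at least $2/3$.

We write $\mathcal Q(k,\kappa,\epsilon)$ for the least $c$ such that every network with at most $k$ edges, with any reference and load, has an $\epsilon$-accurate scheme of size $c$.
\end{definition}

The median of $O(\log(2N/\delta))$ independent draws serves $N$ queries with probability $1-\delta$, provided the queries are chosen independently of the draws.

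The mesh enters through one number $\chi$. We put $\chi=1$ for networks and for meshes without obtuse (dihedral) angles. Otherwise $\chi$ is the largest ratio of two non-zero eigenvalues of the same element matrix $D_\ell^TD_\ell$, taken before boundary conditions are imposed. It is bounded on shape-regular meshes, however strongly graded.

\begin{theorem}\label{thm:explicit}
Let $0<\epsilon,\delta<1$ and $m=\lceil\frac12\sqrt{\chi\kappa}\,\log(4/\epsilon)\rceil$. Fix vectors $b,\psi$ and $N$ admissible queries. With probability at least $1-\delta$, Algorithm \ref{alg} estimates $\psi^TA^{-1}b$ for every query with error at most $\epsilon\|\psi\|_{A^{-1}}\|b\|_{A^{-1}}$. It reads the same set of at most
\[
c=(C\log(5k))^{2m}\log(2N/\delta)
\]
parameters in each query, with $C$ absolute. It uses $O(c)$ arithmetic operations per query and $O(k^3+mk^2+ck)$ offline.
\end{theorem}

To state the main theorem, let $T_j$ be the Chebyshev polynomial of degree $j$ and set
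\begin{equation}\label{eq:nu}
\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad
\epsilon_j=\frac1{T_j\bigl(\frac{\kappa+1}{\kappa-1}\bigr)}=\frac{2\gamma^j}{1+\gamma^{2j}},\qquad
\nu(\kappa,\epsilon)=\max\{j:\epsilon<\epsilon_{2j+1}\}.
\end{equation}
Then $\nu$ is within $3/2$ of $\operatorname{arccosh}(1/\epsilon)/(2\log(1/\gamma))$. To leading order as $\epsilon\to0$, this is the number of steps after which the classical conjugate gradient bound $4\gamma^{2j}$ on the relative energy error falls below $\epsilon$.

\begin{theorem}\label{thm:main}
Fix $\kappa>1$ and $0<\epsilon<\epsilon_3$, and let $\nu=\nu(\kappa,\epsilon)$. There is $C=C(\kappa,\epsilon)$ such that, for all sufficiently large $k$,
\[
C^{-1}(\log k)^{\nu}\ \le\ \mathcal Q(k,\kappa,\epsilon)\ \le\ C(\log k)^{\nu+9\log_2(\nu+2)+26}.
\]
The upper bound also holds for every finite element model above, with $\kappa$ replaced by $\chi\kappa$ in $\nu$ and $C$. The lower bound also holds for the Dirichlet problem on the uniform Kuhn triangulations of the unit cube, where $\chi=1$, for a suitable reference coefficient and load.
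\end{theorem}

When $\kappa$ grows with $k$ there is a threshold.

\begin{corollary}\label{cor:thr}
Fix $0<\epsilon\le1/2$. If $\kappa=o((\log k/\log\log k)^2)$ then $\mathcal Q=k^{o(1)}$. If $k\ge4$ and $\kappa\ge4(\log_2k)^2$ then $\mathcal Q\ge k/18$.
\end{corollary}

\subsection{Notation}

A network has $n$ vertices and oriented edges $e=(x,x')$ of conductance $w_e>0$. Parallel edges are allowed. We write $\nabla_eu=u_x-u_{x'}$ and define
\[
(Yu)_e=\sqrt{w_e}\,\nabla_eu,\qquad L=Y^TY,\qquad \Gamma=YL^\dagger Y^T .
\]
The \emph{transfer-current matrix} $\Gamma$ is the orthogonal projection onto the range of $Y$. We extend each load to the grounded vertex so that its entries sum to zero.

The Euclidean and spectral norms are $\|\cdot\|$, and $\|b\|_X^2=b^TXb$. Absolute values and the sign $\le$ apply entrywise, while $\preceq$ is the semidefinite order. For a random variable, $\|Z\|_q=(\E|Z|^q)^{1/q}$. For a random vector, $\tn{\theta}_q=(\sum_e\|\theta_e\|_q^2)^{1/2}$. The value of $C$ may change from line to line. It never depends on the network, its conductances or the probability distributions involved.

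\subsection{Assembly of the stiffness matrix}

We compare each element with a graph Laplacian, as in \cite{BHV}.

\begin{lemma}\label{lem:net}
Let $\kappa'=\chi\kappa$. There is a connected network with at most $6k$ edges, determined by the mesh and $\bar p$, such that for every admissible $p$
\begin{equation}\label{eq:form}
A(p)=\frac{\kappa'+1}2L-\frac{\kappa'-1}2Y^T\Sigma Y,\qquad
\Sigma=\diag(\sigma),\quad |\sigma_e|\le3,\quad \|\Gamma\Sigma\Gamma\|\le1 .
\end{equation}
Each $\sigma_e$ is a known function of a single parameter $p_\ell$.
\end{lemma}

\begin{proof}
Let $A_\ell$ be the element matrix. For networks and non-obtuse meshes, its value $L_\ell$ at $\bar p_\ell$ is a graph Laplacian, and \eqref{eq:form} holds with $|\sigma_e|\le1$.

Otherwise let $L_\ell$ be the Laplacian of the complete graph on the $d+1$ nodes of $\Omega_\ell$, with a common conductance $w_\ell$ chosen so that $L_\ell\preceq A_\ell\preceq\kappa'L_\ell$. The matrix $E_\ell=((\kappa'+1)L_\ell-2A_\ell)/(\kappa'-1)$ is symmetric, has zero row sums and satisfies $\pm E_\ell\preceq L_\ell$. It is therefore a Laplacian with signed conductances $w_\ell\sigma_e$. These are bounded by the diagonal entry $dw_\ell$ of $L_\ell$. Summing over $\ell$ gives $\pm Y^T\Sigma Y\preceq L$, that is, $\|\Gamma\Sigma\Gamma\|\le1$.

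In both cases we merge the constrained nodes into the grounded vertex and discard loops.
\end{proof}

Until the end of Section \ref{sec:err} we work with \eqref{eq:form}. We write $\kappa$ for $\kappa'$, let $k$ count edges, and put $\Lambda=\log(5k)$.

\subsection{Reduction to moments}

Let $a_b=YL^\dagger b$, $a_\psi=YL^\dagger\psi$ and $S=\Gamma\Sigma\Gamma$. Since $A\preceq\kappa L$, we have $\|a_b\|^2\le\kappa\|b\|^2_{A^{-1}}$, and likewise for $\psi$.

\begin{lemma}\label{lem:mom}
For each $m$ there are numbers $f_0,\dots,f_m$, depending only on $\kappa$ and $m$, such that $|f_j|\le2\cdot3^{m+1}/\kappa$ and
\[
\Bigl|\psi^TA^{-1}b-\sum_{j=0}^mf_j\,a_\psi^TS^ja_b\Bigr|\le\epsilon_{m+1}\|\psi\|_{A^{-1}}\|b\|_{A^{-1}} .
\]
\end{lemma}

\begin{proof}
Put $f(t)=2/(\kappa+1-(\kappa-1)t)$. Multiplying $Au=b$ by $YL^\dagger$ gives $Yu=f(S)a_b$, so $\psi^Tu=a_\psi^Tf(S)a_b$. The function $f(t)(1-\epsilon_{m+1}T_{m+1}(t))$ is a polynomial $\sum_{j\le m}f_jt^j$. On $[-1,1]$ it differs from $f$ by at most $\epsilon_{m+1}f$, so the spectral theorem and the Cauchy--Schwarz inequality give the error bound. The Taylor coefficients of $f$ are at most $2/\kappa$, and the absolute coefficients of $T_{m+1}$ sum to at most $3^{m+1}-1$. This bounds the $f_j$.
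\end{proof}

\section{Simulating the moments}\label{sec:sim}

To a positive probability vector $\pi$ on the edges we associate
\begin{equation}\label{eq:mu}
\mu_x=\frac12\sum_{e\ni x}\pi_e,\qquad M=\diag(\mu),\qquad \mathcal L=M^{-1}L,\qquad P_t=e^{-t\mathcal L}.
\end{equation}
Then $P_t$ is a symmetric Markov semigroup on the probability space $(V,\mu)$, where $V$ is the vertex set. Its kernel $H_t=P_tM^{-1}$ is symmetric and positive for $t>0$. For $e=(x,x')$ put
\[
I_e=\int_0^\infty\sum_y\mu_y\,w_e\frac{(H_t(x,y)-H_t(x',y))^2}{H_t(x,y)+H_t(x',y)}\,dt .
\]
The next lemma is the localisation theorem of \cite{SRS} in the form of \cite{GNS}.

\begin{lemma}\label{lem:ent}
We have $\sum_eI_e\le\frac12\log n$ and $\|\,|\Gamma|\,\|\le2\log n$.
\end{lemma}

\begin{proof}
For $h=H_t(\cdot,y)$, the entropy $\sum_x\mu_xh_x\log h_x$ decreases from $\log(1/\mu_y)$ to $0$ at the rate $\sum_ew_e\nabla_eh\,\nabla_e\log h$. The first claim follows from $(a-b)\log(a/b)\ge2(a-b)^2/(a+b)$ and $\sum_y\mu_y\log(1/\mu_y)\le\log n$.

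Next, $\Gamma=2\int_0^\infty YH_tMH_tY^Tdt$ and $\sum_e\pi_e(h_x+h_{x'})=2$. The Cauchy--Schwarz inequality gives
\[
\sum_{e,f}\sqrt{\pi_e\pi_f}\,|\Gamma_{ef}|
\le2\int_0^\infty\sum_y\mu_y\Bigl(\sum_e\sqrt{\pi_ew_e}\,|\nabla_eH_t(\cdot,y)|\Bigr)^2dt\le4\sum_eI_e .
\]
As $\pi$ is arbitrary, the second claim follows.
\end{proof}

\begin{algorithm}[ht]
\caption{Parameter-independent sampling of chains of rows}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Offline}: compute $\Gamma$, $a_b$, $a_\psi$ and set $R=\lceil288m^2(18\Lambda)^{2m}\epsilon^{-2}\log(2N/\delta)\rceil$
\For{$j=1,\dots,m$}
\State Compute $Z_j=|a_\psi|^T|\Gamma|^{j-1}|a_b|$
\State Draw $R$ independent chains $(e_1,\dots,e_j)$ with probability proportional to the modulus of $(a_\psi)_{e_1}\Gamma_{e_1e_2}\cdots\Gamma_{e_{j-1}e_j}(a_b)_{e_j}$, and store the signs of these products (draw none if $Z_j=0$)
\EndFor
\State \textbf{Online}: for each query, read $\sigma$ on the stored chains
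\State Let $\hat M_j$ be $Z_j$ times the average of the signed products $\pm\sigma_{e_1}\cdots\sigma_{e_j}$
\State \textbf{Output}: $f_0a_\psi^Ta_b+\sum_{j=1}^mf_j\hat M_j$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:explicit}]
We measure errors in units of $\|\psi\|_{A^{-1}}\|b\|_{A^{-1}}$. Since $\log(1/\gamma)\ge2/\sqrt\kappa$, the error in Lemma \ref{lem:mom} is at most $\epsilon/2$. The estimator $\hat M_j$ is unbiased for $a_\psi^TS^ja_b$, and Lemma \ref{lem:ent} gives $Z_j\le(2\Lambda)^{j-1}\|a_\psi\|\|a_b\|$. The random part of the output is thus an average of $R$ independent variables bounded by $6m(18\Lambda)^m$. By Hoeffding's inequality, it deviates from its mean by more than $\epsilon/2$ with probability at most $\delta/N$.

At most $m^2R$ parameters are read, and $\epsilon^{-2}\le e^{4m}$, which gives the stated size. Once the vectors $|\Gamma|^i|a_b|$ are known, each index of a chain is drawn conditionally on the previous one in $O(k)$ operations.
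\end{proof}

\begin{corollary}\label{cor:proj}
Let $\Psi$ have $\rho$ orthonormal columns. From $\rho^2(C\Lambda)^{2m}\log(2N\rho/\delta)$ parameters sampled offline one obtains, for all $N$ queries with probability $1-\delta$, vectors $\hat r$ with
\[
\|\Psi\hat r-\Psi\Psi^Tu\|\le\epsilon\,\lambda_{\min}(A)^{-1/2}\|u\|_A .
\]
\end{corollary}

\begin{proof}
Run the algorithm on each column, with $\delta/\rho$ for $\delta$ and with $\rho$ times as many chains. The sampling errors then have Euclidean norm at most half the bound. Lemma \ref{lem:mom}, applied to $\psi=\Psi z$ for all unit vectors $z$, bounds the bias by the other half.
\end{proof}

\section{Localisation of higher order}\label{sec:loc}

The Taylor coefficients of the transfer-current matrix in the direction $\sigma$ are
\begin{equation}\label{eq:K}
K_r=\Gamma(\Sigma\Gamma)^r,\qquad Y(L+zY^T\Sigma Y)^\dagger Y^T=\sum_{r\ge0}(-z)^rK_r .
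\end{equation}
Lemma \ref{lem:ent} gives an envelope for $K_r$ of norm $O(\Lambda^{r+1})$. The following theorem halves the rate of growth.

\begin{theorem}\label{thm:loc}
Let $\sigma$ be a random vector in $[-1,1]^k$ with any distribution, let $r\ge0$ and let $2\le q<\infty$. On every connected network, the matrix with entries $\|K_r(e,f)\|_q$ has spectral norm at most $C(q,r)\Lambda^{r/2+5}$.
\end{theorem}

In the lemmas below $q\ge4$ is fixed, and the constants may depend on it.

\subsection{Simple case: the reference model}

With the notation \eqref{eq:mu}, let $\mathcal R=Y\mathcal L^{-1/2}$, defined to vanish on constants. It is a partial isometry from $L^2(\mu)$ to $\mathbb R^k$, and $\mathcal R\mathcal R^*=\Gamma$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:riesz}
For all $\theta\in\mathbb R^k$ we have $\|\mathcal R^*\theta\|_{L^q(\mu)}\le C\|\theta/\sqrt\pi\|_{L^q(\pi)}$.
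\end{lemma}

We also use two results of Stein \cite[Chapters III and IV]{Stein}. For every symmetric Markov semigroup and $1<s<\infty$,
\begin{equation}\label{eq:stein}
\Bigl\|\sup_{t>0}|P_tf|\Bigr\|_{L^s}+\Bigl\|\Bigl(\int_0^\infty t|\mathcal LP_tf|^2dt\Bigr)^{1/2}\Bigr\|_{L^s}\le C(s)\|f\|_{L^s}.
\end{equation}

\begin{prop}\label{prop:vec}
Every bounded random vector $\theta\in\mathbb C^k$ satisfies $\tn{\Gamma\theta}_q\le C_1\sqrt{\log n}\,\tn{\theta}_q$, with $C_1=C_1(q)$.
\end{prop}

\begin{proof}
We may assume that $\theta$ is real, that $\tn{\theta}_q=1$ and that $\tn{\Gamma\theta}_q>0$. Choose
\[
\pi_e=\frac13\Bigl(\frac1k+\|\theta_e\|_q^2+\frac{\|(\Gamma\theta)_e\|_q^2}{\tn{\Gamma\theta}_q^2}\Bigr),
\]
and put $f=\mathcal R^*\theta$. Since $\|\theta_e\|_q\le\sqrt{3\pi_e}$, Lemma \ref{lem:riesz} gives $\E\|f\|^q_{L^q(\mu)}\le C$.

Let $F_t=t^{1/2}\mathcal LP_tf$ and $U=\int_0^\infty P_t(F_t^2)\,dt$. For $\varphi\ge0$ we have
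\[
\langle U,\varphi\rangle_\mu\le\Bigl\langle\int_0^\infty F_t^2dt,\ \sup_tP_t\varphi\Bigr\rangle_\mu .
\]
Duality and \eqref{eq:stein} give $\|U\|_{L^{q/2}(\mu)}\le C\|f\|^2_{L^q(\mu)}$. By Jensen's inequality, $\sum_x\mu_x\|U_x\|_{q/2}\le C$.

By the spectral theorem, $\Gamma\theta=\mathcal Rf$ is an absolute constant times $\int_0^\infty YP_tF_t\,dt$. We write $P_t$ through its kernel and apply the Cauchy--Schwarz inequality in $(t,y)$, obtaining
\[
|(\Gamma\theta)_e|^2\le CI_e\,(U_x+U_{x'}).
\]
The numbers $I_e$ are not random. Hence
\[
\frac{\tn{\Gamma\theta}_q}{\sqrt3}\le\sum_e\sqrt{\pi_e}\,\|(\Gamma\theta)_e\|_q
\le C\Bigl(\sum_eI_e\Bigr)^{1/2}\Bigl(2\sum_x\mu_x\|U_x\|_{q/2}\Bigr)^{1/2},
\]
and Lemma \ref{lem:ent} completes the proof.
\end{proof}

\subsection{General case: the perturbed model}

We now compare a perturbed Green's function with the reference one. Assume $\pi_e\ge1/(2k)$, so that $\mu_x\ge1/(4k)$. Fix $s>0$ and a vertex $y$ with indicator vector $1_y$, and put $h^0=1+1_y/\mu_y$. For $\zeta\in\mathbb C^k$ with $\max_e|\zeta_e|\le1/2$, define $h$ and $g$ by
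\begin{equation}\label{eq:gh}
(L+sM)h=sMh^0,\qquad (L+Y^T\diag(\zeta)Y+sM)g=sMh^0 .
\end{equation}
Both matrices have positive definite Hermitian part. The matrix $s(L+sM)^{-1}M$ is stochastic, so $1\le h\le5k$. Write $v=g/h$ and $\Phi(v)=(1+|v|^2)^{q/2}$. The next lemma, also proved in the appendix, says that perturbations of size $\Lambda^{-1/2}$ keep $v$ bounded on average.

\begin{lemma}\label{lem:bell}
If $\max_e|\zeta_e|\le1/(64q^3\sqrt\Lambda)$, then
\[
\sum_x\mu_x(h_x+h^0_x)\Phi(v_x)\le C,\qquad
\sum_ew_e(\nabla_e\sqrt h)^2\bigl(\Phi(v_x)+\Phi(v_{x'})\bigr)\le Cs\Lambda^2 .
\]
\end{lemma}

Proposition \ref{prop:vec} converts this into a bound on gradients.

\begin{lemma}\label{lem:grad}
Let $\vartheta=\Lambda^{-1/2}/\max\{64q^3,4C_1\}$. If $\zeta$ is random and $\max_e|\zeta_e|\le\vartheta$, then
\[
\sum_ew_e\frac{\|\nabla_eg\|_q^2}{h_x+h_{x'}}\le Cs\Lambda^4 .
\]
\end{lemma}

\begin{proof}
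The function $h$ is not random, and $\|v_x\|_q^2\le\E\Phi(v_x)$. So Lemma \ref{lem:bell} also holds with $\|v_x\|_q^2$ in place of $\Phi(v_x)$. Orient every edge so that $h_x\ge h_{x'}$, and put
\[
u=\frac g{\sqrt h},\qquad \phi_e=\frac{\nabla_eg}{\sqrt{h_x}},\qquad
\lambda_e=\sqrt{\frac{h_x}{h_{x'}}}-1,\qquad c_e=\phi_e-\nabla_eu=\Bigl(1-\sqrt{\frac{h_{x'}}{h_x}}\Bigr)u_{x'} .
\]
Then $|c_e|\le\lambda_e|u_{x'}|=|v_{x'}|\nabla_e\sqrt h$, and therefore
\begin{equation}\label{eq:c}
\sum_ew_e\|c_e\|_q^2\le\sum_ew_e\lambda_e^2\|u_{x'}\|_q^2\le Cs\Lambda^2 .
\end{equation}
It suffices to bound $\mathcal G=\tn{\sqrt w\,\phi}_q$. Testing the equation for $g$ with $\varphi/\sqrt h$ gives, for every $\varphi$,
\begin{equation}\label{eq:test}
\sum_ew_e(1+\zeta_e)\phi_e\,(\nabla_e\varphi-\lambda_e\varphi_{x'})=s\sum_x\mu_x\frac{h^0_x-g_x}{\sqrt{h_x}}\varphi_x .
\end{equation}

Let $\omega=8C_1\sqrt\Lambda$, and write $e\to x$ if $x$ is the second endpoint of $e$. Add a new vertex, at which $u=0$, and join it to each $x$ by an edge of conductance
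\[
\hat w_x=s\mu_x\frac{h_x+h^0_x}{h_x}+\omega^2\sum_{e\to x}w_e\lambda_e^2 .
\]
Let $\hat Y$ and $\hat\Gamma$ belong to this enlarged, non-random network. After adding $\sum_x\hat w_xu_x\varphi_x$ to both sides, \eqref{eq:test} says that $\hat Yu=\hat\Gamma\Theta$, where
\begin{align*}
\Theta_e&=-\sqrt{w_e}\,(c_e+\zeta_e\phi_e),\\
\Theta_x&=\sqrt{\hat w_x}\,u_x+\frac1{\sqrt{\hat w_x}}\sum_{e\to x}w_e(1+\zeta_e)\lambda_e\phi_e+\frac{s\mu_x(h^0_x-g_x)}{\sqrt{\hat w_xh_x}} .
\end{align*}

We estimate the pieces in the norm $\tn{\cdot}_q$. The old edges contribute at most $C\sqrt s\Lambda+\vartheta\mathcal G$. The first term of $\Theta_x$ contributes at most $C\sqrt s\,\omega\Lambda$, by Lemma \ref{lem:bell} and \eqref{eq:c}. The second contributes at most $2\mathcal G/\omega$, by the Cauchy--Schwarz inequality. The third contributes at most $C\sqrt s$, because $|h^0-g|\le(h+h^0)(1+|v|)$. Proposition \ref{prop:vec} on the enlarged network now gives
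\[
\mathcal G\le C\sqrt s\Lambda+C_1\sqrt\Lambda\,\bigl((\vartheta+2/\omega)\mathcal G+C\sqrt s\,\Lambda^{3/2}\bigr)\le\tfrac12\mathcal G+C\sqrt s\,\Lambda^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
We use the lemmas with exponent $2q$. Take $\zeta=z\sigma$ in \eqref{eq:gh}, expand $g=1+\sum_jz^jg^{(j)}$, and put $\beta^{(j)}(s,y)=s^{-1/2}Yg^{(j)}$. Cauchy's formula on $|z|=\vartheta$, Minkowski's inequality and Lemma \ref{lem:grad} give
\begin{equation}\label{eq:beta}
\sum_e\frac{\|\beta_e^{(j)}\|_{2q}^2}{h_x+h_{x'}}\le C\Lambda^{j+4}\qquad(j\le r).
\end{equation}

We also need a crude bound. Let $G=(L+sM)^{-1}$. Then $g^{(0)}=sG1_y$ and $g^{(j)}=-GY^T\Sigma Yg^{(j-1)}$. The entries of $G$ lie in $[0,4k/s]$. Moreover $G$ is the Green's matrix of a grounded network, in which a unit current between two vertices sends at most one unit through any edge. Induction gives $|w_e\nabla_eg^{(j)}|\le k^js$ and $|g^{(j)}|\le4k^{j+1}$. Thus
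\begin{equation}\label{eq:crude}
|\beta_e^{(j)}|\le8k^{j+1}\min\{\sqrt{s/w_e},\sqrt{w_e/s}\}.
\end{equation}

We claim that
\begin{equation}\label{eq:N}
\mathcal N_j^2:=\int_0^\infty\sum_y\mu_y\Bigl(\sum_e\sqrt{\pi_e}\,\|\beta_e^{(j)}(s,y)\|_{2q}\Bigr)^2\frac{ds}s\le C\Lambda^{j+5}.
\end{equation}
Let $E_s$ be the set of edges with $|\log(w_e/s)|\le(2r+5)\Lambda$, and split the inner sum accordingly. By the Cauchy--Schwarz inequality and \eqref{eq:crude}, the edges outside $E_s$ contribute $O(1)$. By \eqref{eq:beta}, the square of the sum over $E_s$ is at most $C\Lambda^{j+4}\sum_{e\in E_s}\pi_e(h_x+h_{x'})$. For each $x$, the $\mu$-average of $h_x$ over the source $y$ equals $2$. Finally, $\int_0^\infty\pi(E_s)\,ds/s=2(2r+5)\Lambda$. This proves \eqref{eq:N}.

For $G_z=(L+zY^T\Sigma Y+sM)^{-1}$ we have $-\partial_sG_z=G_zMG_z$. So for small real $z$ the matrix in \eqref{eq:K} equals $\int_0^\infty YG_zMG_zY^Tds$. By \eqref{eq:crude} we may compare powers of $z$ under the integral:
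\[
(-1)^rK_r(e,f)=\sum_{i+j=r}\int_0^\infty\sum_y\mu_y\,\beta_e^{(i)}\beta_f^{(j)}\,\frac{ds}s .
\]
The inequalities of H\"older and Cauchy--Schwarz yield
\[
\sum_{e,f}\sqrt{\pi_e\pi_f}\,\|K_r(e,f)\|_q\le\sum_{i+j=r}\mathcal N_i\mathcal N_j\le C\Lambda^{r/2+5}.
\]
Given a unit vector $\xi$, take $\pi_e=\frac12(\xi_e^2+1/k)$. The matrix in the theorem is symmetric and non-negative, so this bounds its norm.
\end{proof}

\section{Error analysis of the optimal scheme}\label{sec:err}

We first suppose that $\sigma$ is drawn from a known distribution on finitely many vectors satisfying \eqref{eq:form}. Norms and probabilities refer jointly to $\sigma$ and to the sampling. Put
\[
r_*=\nu+1,\qquad q=r_*+14,\qquad q_*=(r_*+1)q .
\]
Constants may depend on $\nu$. Let $\bar K_r$ have entries $\|K_r(e,f)\|_{q_*}$, and define
\[
Q_0=\sum_{r=0}^{r_*}\Lambda^{-r/2}\bar K_r,\qquad Q=\frac12\Bigl(I+\frac{Q_0}{\|Q_0\|}\Bigr).
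\]
Then $\|Q\|\le1$ and $Q^{r+1}\ge2^{-r}Q$. Theorem \ref{thm:loc}, applied to $\sigma/3$, gives
\begin{equation}\label{eq:env}
\bar K_r\le C\Lambda^{r/2+5}Q^{r+1}\qquad(r\le r_*).
\end{equation}

\begin{lemma}\label{lem:entry}
For $r\le r_*$ and all $e,f$ there is an estimator $\hat K_r(e,f)$ with
\[
\E[\hat K_r(e,f)\mid\sigma]=K_r(e,f),\qquad
\|\hat K_r(e,f)\|_{q_*/(r+1)}\le C\Lambda^{r/2+5}Q^{r+1}(e,f).
\]
It reads at most $C\Lambda^{9\lceil\log_2(r+1)\rceil}$ entries of $\sigma$, at positions independent of $\sigma$.
\end{lemma}

\begin{proof}
Take $\hat K_0=\Gamma$, and return zero whenever $Q^{r+1}(e,f)=0$. For $r\ge1$ write $r=i+j+1$ with $|i-j|\le1$, so that $K_r=K_i\Sigma K_j$. Draw an edge $e'$ with probability
\[
\xi_{e'}=Q^{i+1}(e,e')\,Q^{j+1}(e',f)/Q^{r+1}(e,f).
\]
Form $\hat K_i(e,e')\,\sigma_{e'}\hat K_j(e',f)/\xi_{e'}$, with independent sampling in the two factors. By \eqref{eq:env}, edges with $\xi_{e'}=0$ contribute nothing to $K_r(e,f)$, so this term is unbiased given $\sigma$. By H\"older's inequality and induction, its norm of order $q_*/(r+1)$ is at most $C\Lambda^{(r-1)/2+10}Q^{r+1}(e,f)$.

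Let $\hat K_r(e,f)$ be the average of $\lceil\Lambda^9\rceil$ such terms, sampled independently. The Marcinkiewicz--Zygmund inequality, applied conditionally on $\sigma$, reduces the fluctuation by a factor $C\Lambda^{-9/2}$. The conditional mean obeys \eqref{eq:env}. This proves the norm bound. The recursion has depth $\lceil\log_2(r+1)\rceil$, which gives the number of reads.
\end{proof}

Normalise the load so that $a=a_b$ is a unit vector. With $F=K_ra=S^ra$ we have $\|F\|\le1$ and
\begin{equation}\label{eq:mid}
a^TS^{2r}a=\sum_eF_e^2,\qquad a^TS^{2r+1}a=\sum_e\sigma_eF_e^2 .
\end{equation}
Large entries of $F$ are rare, but they are cheap to estimate to a given relative accuracy. The next proof balances these two effects.

\begin{lemma}\label{lem:square}
For $r\le r_*$, each moment in \eqref{eq:mid} can be estimated from at most $C\Lambda^{r+16+9\lceil\log_2(r+1)\rceil}$ entries of $\sigma$, at positions independent of $\sigma$. The error tends to zero in probability as $k\to\infty$, uniformly over networks, loads and distributions.
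\end{lemma}

\begin{proof}
Assume $\Lambda\ge4$. Put $\omega=Q^{r+1}|a|$, so that $0<\|\omega\|\le1$, and let $\pi_e=\omega_e^2/\|\omega\|^2$. By \eqref{eq:env}, $F$ vanishes off the support of $\pi$. On the support put $\phi_e=F_e/\sqrt{\pi_e}$. Then $\sum_e\pi_e\phi_e^2\le1$ for every $\sigma$. We must estimate $\sum_e\pi_e\tau_e\phi_e^2$, where $\tau_e$ is $1$ or $\sigma_e$.

Given $e$, draw $f$ with probability $\xi_f=Q^{r+1}(e,f)|a_f|/\omega_e$, and put $Z_e=\hat K_r(e,f)a_f/(\xi_f\sqrt{\pi_e})$. With $B=\Lambda^{r/2+5}$, Lemma \ref{lem:entry} gives
\[
\E[Z_e\mid\sigma]=\phi_e,\qquad \|\phi_e\|_q\le\|Z_e\|_q\le CB .
\]
Let $j_*$ be the least integer with $2^{j_*}\ge B\Lambda$. Define
\[
t_0(x)=\min\{x^2,1\},\qquad t_j(x)=\min\{x^2,4^j\}-\min\{x^2,4^{j-1}\}\quad(1\le j\le j_*).
\]
At level $j$ draw $\lceil4^j\Lambda\rceil$ independent edges from $\pi$. For each of them let $\hat\phi_e$ be the average of $\lceil B^2\Lambda^44^{-j}\rceil$ independently sampled copies of $Z_e$. Average $\tau_et_j(\hat\phi_e)$ within each level and sum over the levels. This uses at most $C(j_*+1)B^2\Lambda^5\le C\Lambda^{r+16}$ copies. There are three errors.

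\emph{Truncation.} The $t_j$ sum to $\min\{x^2,4^{j_*}\}$. The expected part omitted is at most $CB^q(B\Lambda)^{2-q}\le C\Lambda^{-2}$.

\emph{Sampling of edges.} Suppose that $\hat\phi$ is replaced by $\phi$. Since $t_j(x)^2\le4^jx^2$, the average at each level has variance at most $9/\Lambda$ given $\sigma$.

\emph{Estimation of $\phi$.} The Marcinkiewicz--Zygmund inequality gives $\|\hat\phi_e-\phi_e\|_q\le C2^j\Lambda^{-2}$ at level $j$. At most $C\Lambda^{r+13}$ edges are drawn in all. So with probability $1-O(1/\Lambda)$ each of them satisfies $|\hat\phi_e-\phi_e|\le2^j/\Lambda$. The function $t_j$ is $2^{j+1}$-Lipschitz, and for $j\ge1$ it vanishes on $|x|\le2^{j-1}$. On the above event, therefore,
\[
|t_j(\hat\phi_e)-t_j(\phi_e)|\le32(1+\phi_e^2)/\Lambda ,
\]
and the right side has mean at most $64/\Lambda$.

Since $j_*=O(\log\Lambda)$, the total error tends to zero in probability.
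\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
By \eqref{eq:nu}, $\epsilon\ge\epsilon_{2\nu+3}>\epsilon_{2\nu+4}$. Round each $p_\ell/\bar p_\ell$ down to a power of $1+\eta$. This changes $J$ by a factor at most $1+\eta$ and leaves finitely many inputs.

Fix any distribution on these inputs. Lemma \ref{lem:square} estimates all moments up to degree $m=2r_*+1=2\nu+3$. Since $J\ge1/\kappa$ in our normalisation, Lemma \ref{lem:mom} gives $J$ with relative error $\epsilon_{2\nu+4}+o(1)$, with probability at least $2/3$. The exponent of $\Lambda$ in the number of reads is
\[
\nu+17+9\lceil\log_2(\nu+2)\rceil\le\nu+9\log_2(\nu+2)+26 .
\]
Some fixed outcome of the sampling does as well against this distribution. Deterministic schemes have only finitely many patterns of success on the rounded inputs. The minimax theorem therefore gives a mixture of them that succeeds with probability at least $2/3$ on every input. It is $\epsilon$-accurate if $\eta$ is small and $k$ is large in terms of $\kappa$ and $\epsilon$. For smaller $k$ we read everything. Lemma \ref{lem:net} covers both networks and meshes.
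\end{proof}

\section{Lower bounds}\label{sec:low}

Suppose that two admissible inputs differ only on a set $X$ of elements, and that their energies satisfy $|J-J'|>\epsilon(J+J')$. No output is accurate for both. An $\epsilon$-accurate scheme must then sample from $X$ with probability at least $1/3$. If there are $D$ disjoint sets of this kind, its size is at least $D/3$. We construct many such sets by making some conductances steer the current to a chosen part of the network.

\begin{prop}\label{prop:low}
Let $\nu,D\ge1$ be integers and $\epsilon<\epsilon_{2\nu+1}$. There is a network with at most $5^{D\nu}$ edges on which every $\epsilon$-accurate scheme for the resistance between two terminals has size at least $D^\nu/3$. This holds even if the inputs are restricted to $p_e\in\{\bar p_e,\kappa\bar p_e\}$.
\end{prop}

\begin{proof}
Let $\alpha=\sqrt\kappa$. A \emph{switch} is an edge of conductance $1/\alpha$ (off, the reference value) or $\alpha$ (on). The two-terminal network $G_0$ is one switch.

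To build $G_{j+1}$, take terminals $s,t$ and the hypercube $\{\pm1\}^D$. Join each hypercube vertex to $s$ and to $t$ by switches, and replace each hypercube edge by a copy of $G_j$. Then multiply all conductances by $2^{1-D}$. The edge counts satisfy $k_{j+1}=2^{D+1}+D2^{D-1}k_j\le5^Dk_j$.

In \emph{setting} $i\in\{1,\dots,D\}$, the switch from $x$ to $s$ is on exactly when $x_i=1$, and the switch from $x$ to $t$ is on exactly when $x_i=-1$. Suppose that all copies of $G_j$ in direction $i$ have effective conductance $c$. Hold $s$ and $t$ at potentials $1$ and $-1$. Kirchhoff's law is then satisfied by the potential $Ux_i$, where
\[
\alpha(1-U)=\alpha^{-1}(1+U)+2cU .
\]
In particular, no current flows in the other $D-1$ directions. With $\bar\alpha=(\alpha+\alpha^{-1})/2$, the effective conductance of $G_{j+1}$ is
\[
c'=\frac{\alpha(1-U)+\alpha^{-1}(1+U)}2=\frac{1+\bar\alpha c}{\bar\alpha+c},
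\qquad\text{so}\qquad
\frac{c'-1}{c'+1}=\gamma^2\,\frac{c-1}{c+1}.
\]
The attenuation $\gamma^2$ does not depend on $D$.

Each copy of $G_0$ in $G_\nu$ has an address $(i_1,\dots,i_\nu)$, which lists the directions of the nested hypercube edges containing it. Fix an address, and use setting $i_j$ in all hypercubes at depth $j$. Turn off the copies of $G_0$ with other addresses, and turn those with this address either all on or all off. For a switch, $(c-1)/(c+1)=\pm\gamma$, so for $G_\nu$ this ratio is $\pm\gamma^{2\nu+1}$. The two resistances satisfy
\[
\frac{|J-J'|}{J+J'}=\frac{2\gamma^{2\nu+1}}{1+\gamma^{4\nu+2}}=\epsilon_{2\nu+1}>\epsilon .
\]
The $D^\nu$ addresses define disjoint sets of edges.
\end{proof}

The following lemma, proved in the appendix, transfers the example to a mesh.

\begin{lemma}\label{lem:embed}
Consider a connected two-terminal network with $k_0$ edges, and the Kuhn triangulation of the unit cube with $N_0\ge2k_0+6$ cells along each side. There are a load, reference coefficients $\bar p^\eta$ for $0<\eta<1$, and distinct cells indexed by the edges, with the following property. Multiply each edge conductance, and the coefficient on its cell, by the same factor in $[1,\kappa]$. Then the energy of the discrete Dirichlet problem tends to the effective resistance of the network as $\eta\to0$.
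\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
For networks, take $D=\lfloor\nu^{-1}\log_5k\rfloor$ in Proposition \ref{prop:low}. For the mesh with $k=6N_0^3$ elements, take $D=\lfloor\nu^{-1}\log_5(N_0/2-3)\rfloor$. The proposition uses finitely many inputs and strict inequalities, so these persist in Lemma \ref{lem:embed} for small $\eta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:thr}]
The first claim follows from Theorem \ref{thm:explicit} with $\psi=b$.

For the second, let $j$ be the largest integer with $3\cdot2^j-2\le k$, so that $2^j>k/6$ and $j+1\le\log_2k$. Take a binary tree of switches with depth $j$ and root $s$, and join each leaf to $t$ by a switch. Turn on only the path to one leaf. If that leaf's own switch is also on, the conductance is at least $\sqrt\kappa/(j+1)\ge2$. If it is off, the $j+1$ edges leaving the path bound the conductance by $(j+1)/\sqrt\kappa\le1/2$. Each of the $2^j$ leaf switches must therefore be sampled with probability at least $1/3$.
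\end{proof}

\begin{remark}\label{rem:adapt}
The inputs in Proposition \ref{prop:low} take two values per element. An algorithm making $c$ adaptive reads on them is simulated by a parameter-independent scheme of size $2^c$. Hence, in the setting of Theorem \ref{thm:main}, even adaptive algorithms need $\nu\log_2\log k-O(1)$ reads in the worst case. No bound independent of the mesh is possible.
\end{remark}

\section{Conclusions}

For scalar diffusion at fixed relative contrast, accuracy and element shape, a polylogarithmic sample chosen offline determines an output of the full finite element model. The reference medium may be arbitrary. For the energy on networks and non-obtuse tetrahedral meshes, the optimal worst-case power of $\log k$ is $\nu+O(\log(\nu+1))$.

The results are asymptotic and the constants are large, so we make no claim of a practical speed-up. We have not shown that the offline stage of the optimal scheme is efficient. Our lower bound uses reference media of very high contrast, and special references may allow smaller exponents. For arbitrary references, the complexity of adaptive sampling remains open between Remark \ref{rem:adapt} and Theorem \ref{thm:main}.

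\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:riesz}]
We show that for $f\ge0$ and $\lambda>0$,
\begin{equation}\label{eq:weak}
\pi\{e:|(\mathcal Rf)_e|>\lambda\sqrt{\pi_e}\}\le3\|f\|_{L^1(\mu)}/\lambda .
\end{equation}
Signed functions are handled by splitting them into positive and negative parts. The map $f\mapsto\mathcal Rf/\sqrt\pi$ is a contraction from $L^2(\mu)$ to $L^2(\pi)$, so Marcinkiewicz interpolation and duality then give the lemma.

We may assume $\lambda>\|f\|_{L^1(\mu)}$. The operator $\mathcal L^{1/2}$ is a positive multiple of $\int_0^\infty(I-P_t)t^{-3/2}dt$. So its off-diagonal entries are non-positive, and its kernel consists of the constants. The functional
\[
\tfrac12\langle u,\mathcal L^{1/2}u\rangle_\mu-\langle f-\lambda,u\rangle_\mu
\]
is coercive on $\{u\ge0\}$ by the assumption on $\lambda$. Let $u$ be a minimiser and put $g=f-\mathcal L^{1/2}u$.

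The optimality conditions give $g\le\lambda$, with equality where $u>0$. Where $u=0$ we have $\mathcal L^{1/2}u\le0$, so $g\ge0$ everywhere. As $g$ and $f$ have the same mean,
\[
\mu\{u>0\}\le\|f\|_{L^1(\mu)}/\lambda,\qquad \|g\|_{L^2(\mu)}^2\le\lambda\|f\|_{L^1(\mu)} .
\]
Now $\mathcal Rf=\mathcal Rg+Yu$. The vector $Yu$ is supported on the edges touching $\{u>0\}$, whose $\pi$-measure is at most $2\mu\{u>0\}$. Chebyshev's inequality for $\mathcal Rg/\sqrt\pi$ completes the proof of \eqref{eq:weak}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bell}]
Put $\delta=1/(16q^2\Lambda)$, so that $1\le h^\delta\le3$ and $|\zeta_e|\le\sqrt\delta/(16q^2)$. Identify $\mathbb C$ with $\mathbb R^2$ and consider
\[
\mathcal F(g,h)=h^{1+\delta}\Phi(g/h).
\]
With $\langle v\rangle=(1+|v|^2)^{1/2}$, we have $\Phi'(v)=q\langle v\rangle^{q-2}v$, and the eigenvalues of $\Phi''(v)$ lie between $q\langle v\rangle^{q-2}$ and $q^2\langle v\rangle^{q-2}$. Write a tangent vector as $(\dot g,\dot h)=h(\xi+v\eta,\eta)$, so that $\xi=\dot v$ and $\eta=\dot h/h$. The product rule gives
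\begin{align*}
\mathcal F'[(\xi,\eta)]&=h^{1+\delta}\bigl((1+\delta)\Phi\eta+\Phi'\cdot\xi\bigr),\\
\mathcal F''[(\xi,\eta),(\tilde\xi,\eta)]&=h^{1+\delta}\bigl(\Phi''[\xi,\tilde\xi]+\delta\eta\,\Phi'\cdot(\xi+\tilde\xi)+\delta(1+\delta)\Phi\eta^2\bigr).
\end{align*}
The vector $((1+\zeta_e)\dot g,\dot h)$ corresponds to $\tilde\xi=\xi+\zeta_e(\xi+v\eta)$. Put $X=|\xi|/\langle v\rangle$ and $W=X^2+\delta\eta^2$. For this pair of vectors,
\begin{equation}\label{eq:hess}
\frac{\mathcal F''}{h^{1+\delta}\Phi}\ge W-2q\delta X|\eta|-|\zeta_e|(X+|\eta|)(q^2X+q\delta|\eta|)
\ge W\Bigl(1-q\sqrt\delta-\frac{4q^2|\zeta_e|}{\sqrt\delta}\Bigr)\ge\frac W2 .
\end{equation}

Apply the real-linear functional $\mathcal F'(g_x,h_x)$ to the pair of equations \eqref{eq:gh} at $x$, and sum over $x$. The edge $e$ contributes $w_e$ times the integral of the above Hessian along the straight segment from $(g_{x'},h_{x'})$ to $(g_x,h_x)$. By \eqref{eq:hess} this is at least $\frac12w_e\mathcal D_e$, where
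\[
\mathcal D_e=\int_0^1h\,\Phi\,(X^2+\delta\eta^2)\,dt .
\]
The vertex $x$ contributes $s\mu_x$ times
\[
(1+\delta)\mathcal F-h^0h^\delta\bigl((1+\delta)\Phi+\Phi'\cdot(1-v)\bigr).
\]
The last bracket is at most $(1+\delta-q)\Phi+2q\langle v\rangle^{q-1}\le C-\Phi/2$. All contributions sum to zero, and $\sum_x\mu_xh^0_x=2$. Hence
\begin{equation}\label{eq:energy}
\sum_ew_e\mathcal D_e+s\sum_x\mu_x(h_x+h_x^0)\Phi(v_x)\le Cs ,
\end{equation}
which contains the first claim.

For the second, let $\varphi=\Phi^{1/2}$ along the segment of $e$, and put $T=\int_0^1dt/h$. Since $|\dot\varphi|\le\frac q2\varphi X$, the Cauchy--Schwarz inequality gives, for either endpoint value $\varphi_*$ and all $t$,
\[
\varphi_*^2\le2\varphi(t)^2+\tfrac12q^2T\mathcal D_e .
\]
Multiply by $\dot h^2/h$ and integrate, noting that $\dot h=\nabla_eh$ is constant. We have $\dot h^2T\ge4(\nabla_e\sqrt h)^2$ and $|\dot h|T=|\nabla_e\log h|\le\Lambda$. Therefore
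\[
4(\nabla_e\sqrt h)^2\varphi_*^2\le\bigl(2/\delta+\tfrac12q^2\Lambda^2\bigr)\mathcal D_e ,
\]
and \eqref{eq:energy} gives the second claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:embed}]
The Kuhn triangulation splits each cubic cell into six non-obtuse tetrahedra. Index the cells by $\{0,\dots,N_0-1\}^3$, and number the vertices and edges of the network from $1$.

To each vertex $i$ we assign a \emph{conductor}, starting with the cells $(j,2i,1)$ for $1\le j\le2k_0$. For the grounded terminal we include $j=0$ as well. If edge $j$ joins $i<i'$, add $(2j,2i,2)$ and $(2j,2i,3)$ to conductor $i$. Add $(2j,2i',2)$ and the cells $(2j,l,3)$, $2i+2\le l\le2i'$, to conductor $i'$. The cell of edge $j$ is $(2j,2i+1,3)$.

The conductors are connected and have disjoint closures, and only the grounded one meets the boundary. The cell of an edge has two opposite faces on the conductors of its endpoints. Set the reference coefficient to $1/\eta$ on the conductors, to $N_0$ times the reference conductance on the cell of each edge, and to $\eta$ elsewhere. Let $f$ be constant on one cell of the other terminal's conductor and zero elsewhere, with integral one.

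A finite element function that is constant on each conductor is affine on the cell of each edge. Its energy there equals the energy of that edge in the network. Now use $J=\max_u(2b^Tu-u^TAu)$. Taking the network potential on the conductors and zero at all other nodes shows that $\liminf J$ is at least the effective resistance.

For the reverse inequality, drop the cells with coefficient $\eta$, which can only increase the maximum. The remaining form is positive definite on the nodal values of the conductors, uniformly for $\eta<1$, because the network is connected. Its maximisers are therefore bounded, and their unweighted gradient energy on the conductors is $O(\eta)$. Every limit point is constant on each conductor, so $\limsup J$ is at most the effective resistance.
\end{proof}

\end{document}
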